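# Exact Distribution Matching in Quantal Response Leader-Follower Games with Capped Reward Lotteries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a distribution matching game, a leader pays rewards to move a quantal responding follower towards a target distribution. We consider followers who choose a subset of $n$ locations, and a leader who can pay only a capped reward per location. Fixed rewards can then leave a loss linear in $n$. We ask what changes when the posted rewards are drawn from a lottery, and we find a computational phase transition at an explicit cap. For pairwise interactions of total strength $\Lambda$ per location, it is

$$B^*=\sqrt{\Lambda(1+\Lambda)}+\operatorname{arsinh}\sqrt\Lambda .$$

Above $B^*$, our Lottery-Game algorithm turns one sample of the target into a draw from a zero-loss lottery. It takes expected time $O(n)$ after preprocessing and uses no NP oracle. At $B^*$ it takes expected time $O(n^2)$. Below $B^*$, the optimal loss can be $\Omega(n)$, and deciding whether it is zero is #P-hard. The threshold and the algorithm extend to interactions of every order.

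## KEYWORDS

Leader-follower games; Quantal response; Reward lotteries; Exact sampling

## 1 INTRODUCTION

In a leader-follower game, one player announces a strategy and the others react to it. When the followers are boundedly rational, their reaction is a probability distribution, which the leader may wish to shape. In the Avicaching game [20], for example, an organizer offers points so that bird watchers spread their visits more usefully.

Li, Fink, Wood, Gomes and Xue [14] model this task as a quantal response game in which an action is a set of locations. Their XOR-Game algorithm uses NP oracles to search for the reward vector that minimizes the KL divergence to a target. Their synthetic benchmarks reward *pairs* of locations. The deployed game rewards only *single* locations, within a bounded range, and its rewards change every week.

This contrast raises a question. Can changing rewards on single locations do the work of rewards on pairs or larger bundles, and how large must they be? A fixed reward vector cannot cancel any interaction in the follower's utility. A lottery can, because correlated rewards produce correlated visits. However, a good lottery may need exponentially many outcomes, and even fitting one reward vector to given marginals is intractable in general [15].

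We propose Lottery-Game, an algorithm which ***plays an exact zero-loss equilibrium, from one sample of the target, down to the smallest cap that guarantees such an equilibrium exists***. This cap does not depend on the number of locations or on the degree of the interaction graph. The algorithm never samples the follower's response or estimates a partition function. Below the cap, we prove a linear loss and, for pairwise interactions, #P-hardness.

The closest earlier work is in information theory. Hajek and Berger [10] showed that, under a mild condition, a bounded-degree binary Markov random field is another field corrupted by independent bit flips. By Lemma 2.1 below, this amounts to the existence of some finite cap at bounded degree. Newman [16] improved their estimates through zeros of partition functions, and Barvinok [3] recently studied such zeros for multi-spin interactions. Other decompositions into product measures use unbounded Gaussian fields [4] or are approximate [7]. For the related problem of writing quantum Gibbs states as mixtures of product states [2], Kiani [13] obtained a sharp bounded-degree threshold and approximate sampling above it. We know of no earlier algorithm that samples the Hajek–Berger decomposition exactly up to its threshold, and of no matching hardness result.

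Our proofs adapt several known ideas:

- extremality of trees for signed partition functions [17] and recursion by pinning [19];
- auxiliary variables [6] and edge decoration [9];
- Bernoulli factories and Poisson estimators [5, 12];
- exact sampling by a branching recursion [1].

Our hardness proof is in the spirit of the one for Shearer's region in [11].

## 2 PRELIMINARIES

### 2.1 Quantal Response Model

An action is a vector $x\in\{-1,1\}^n$, where $x_i=1$ means that location $i$ is visited. The follower has an arbitrary intrinsic utility $\phi(x)$. Under a reward vector $r\in\mathbb R^n$, her logit response is

$$P_r(x)=\frac{e^{\phi(x)+r\cdot x}}{Z(r)},\qquad Z(r)=\sum_x e^{\phi(x)+r\cdot x}.$$

In this normalization, a visit to location $i$ pays $2r_i$.

### 2.2 Distribution Matching Games with Lotteries

Rewards must lie in a *window* $W=\prod_i[a_i,b_i]$ with $b_i-a_i=2B>0$. We call the half-width $B$ the *cap*. The leader commits to a distribution $\pi$ on $W$, called a *lottery*. The follower sees the drawn rewards before acting. For a target $Q$ of full support, the leader minimizes

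$$L(\pi)=KL(Q\,\|\,P_\pi),\qquad P_\pi=\int P_r\,\pi(dr).$$

Thus $P_\pi$ is the long-run distribution of actions when rewards are redrawn in each round. Point masses $\pi$ give the game of [14] with per-location rewards.

Write $x^S=\prod_{i\in S}x_i$ and expand

$$\log Q(x)-\phi(x)=\text{const}+h\cdot x+f(x),\qquad f(x)=\sum_{|S|\ge2}J_S\,x^S .$$

We call $f$ the *mismatch*. Moving $h\cdot x$ into $\phi$ only translates the window, so we take $h=0$ in all lemmas and proofs.

Let $\Lambda=(\Lambda_2,\dots,\Lambda_k)$ be nonnegative and not all zero. The mismatch *has profile* $\Lambda$ if its degree is at most $k$ and

$$\sum_{S\ni i,\ |S|=m}|J_S|\le\Lambda_m\quad\text{for all } i \text{ and } m .$$

Define

$$A(c)=\sum_{m=2}^k\Lambda_m c^{m-1},\qquad B^*(\Lambda)=\min_{y>0}\,\{y+A(\coth y)\}.\tag{1}$$

The minimized function is convex and tends to infinity at both ends of its domain.

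**Avicaching Games.** In the Avicaching model of [14], both $\phi$ and $\log Q$ are quadratic. In this *pairwise* case we write $\Lambda$ for $\Lambda_2$. The minimum in (1) is attained at $\sinh^2y=\Lambda$, which gives the formula in the abstract.

### 2.3 Positivity Tests

Let $\mathcal C(W)$ be the cone of functions $F(x)=\int_W e^{r\cdot x}\,\nu(dr)$, where $\nu$ is a finite nonnegative measure. Each member is either zero or strictly positive everywhere. For each coordinate, define two *tests*:

$$T_i^+F=\tfrac12\big(e^{-a_i}F|_{x_i=1}-e^{a_i}F|_{x_i=-1}\big),\qquad T_i^-F=\tfrac12\big(e^{b_i}F|_{x_i=-1}-e^{-b_i}F|_{x_i=1}\big).$$

For real $g$, put $u^+=g-a_i$ and $u^-=b_i-g$. Direct calculation gives, for $\sigma=\pm$,

$$T_i^\sigma e^{gx_i}=\sinh u^\sigma,\qquad T_i^\sigma\big(e^{gx_i}G\big)=\sinh(u^\sigma)\;G|_{x_i=\sigma\coth u^\sigma}.\tag{2}$$

In the second identity, $u^\sigma\neq0$ and $G$ is written as an affine function of $x_i$. Checking on the basis $e^{a_ix_i},e^{b_ix_i}$ also gives

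$$F=\frac{e^{b_ix_i}\,T_i^+F+e^{a_ix_i}\,T_i^-F}{\sinh 2B}.\tag{3}$$

**Lemma 2.1.**

(a) *A zero-loss lottery on $W$ exists if and only if $e^f\in\mathcal C(W)$.*

(b) *Each test maps $\mathcal C(W)$ into the cone of the remaining coordinates. Moreover, $F\in\mathcal C(W)$ if and only if $T_1^{\sigma_1}\cdots T_n^{\sigma_n}F\ge0$ for all $\sigma\in\{\pm\}^n$.*

(c) *Every $P_\pi$ is also induced by a lottery on the corners of $W$.*

*Proof.* For (a), take $\pi(dr)\propto Z(r)\nu(dr)$. By (2), a test sends $e^{r_ix_i}$ to a nonnegative number when $r_i\in[a_i,b_i]$. This proves (b) except for the "if" direction, which follows by applying (3) in every coordinate. The same expansion writes each $e^{r\cdot x}$ as a nonnegative combination of corner exponentials, which proves (c). □

## 3 LOTTERY-GAME

The difficulty in using Lemma 2.1 is that it weights each of $2^n$ corners by the product of two exponentially large sums. One is $Z(r)$, and the other has terms of both signs. Lottery-Game evaluates neither. It draws $x\sim Q$ and then draws $r$ so that the conditional law of $x$ given $r$ is $P_r$. The follower's response is then a fresh draw from this conditional law, so it has law $Q$.

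Fix $B\ge B^*(\Lambda)$ and let $y$ be the largest solution of $y+A(\coth y)=B$. Set

$$c=\coth y,\qquad \alpha=A(c)=B-y .$$

A *state* $\omega$ gives each coordinate $i$ one of two roles. It is either *tested*, with a sign $\sigma_i$, or *pinned*, at a value $t_i\in[-1,1]$. We write $\omega[v\to t]$ for the state obtained by pinning $v$ at $t$. In the algorithms, all calls use fresh randomness and states are passed by value.

**Algorithm 1: Lottery-Game**

```
Input  : h, {J_S}, a sampler for Q
Params : B, y, c, α
draw x ~ Q;  ω ← the state that pins every i at x_i
for v = 1 to n do
    draw N ~ Poisson(4B) conditioned on N ≥ 1
    p ← ∏_{i=1..N} (B − α x_v Field(ω, v)) / (2B)
    σ_v ← −x_v with probability p, and x_v otherwise
    make v tested in ω, with sign σ_v
return r = h + Bσ
```

**Algorithm 2: Field(ω, v)**

```
pick S ∋ v with probability |J_S| c^(|S|−1) / α;
    with the leftover probability, return 0
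draw t uniformly from [−1,1];  ω ← ω[v→t];  X ← sign(J_S)
for j in S \ {v} do
    if j is pinned in ω then  X ← X t_j / c
    else
        draw an integer K with probability exp(−2|K|y) / c
        draw N ~ Poisson(2|K|α)
        Y ← σ_j ∏_{i=1..N} (−σ_j Field(ω, j))
        λ_s ← (s + cY) / (2c)  for s = ±1
        pick s with probability |λ_s|;
            with the leftover probability, return 0
        X ← X sign(λ_s);  ω ← ω[j→s]
return X
```

We charge unit cost for real arithmetic, elementary functions and uniform random numbers. Alias tables, built once in time linear in the input, let us pick $S$ in constant time. States are updated in place and restored on return.

**Theorem 3.1.** *(Exact matching at and above the threshold) Let $f$ have profile $\Lambda$, let $B\ge B^*=B^*(\Lambda)$, and let $\phi$ be arbitrary. The output of Lottery-Game lies in $\prod_i[h_i-B,h_i+B]$, and its law $\pi$ satisfies $P_\pi=Q$. Besides one draw from $Q$, the expected number of operations is*

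$$O\!\left(kn(1+B)\min\Big\{n,\ \frac{B}{B-B^*}\Big\}\right).$$

*If the initial draw is only within a pointwise factor $\delta$ of $Q$, then $L(\pi)\le\log\delta$.*

For a product target, such as uniform coverage, the whole procedure is therefore efficient, however hard the follower's distribution is. For a hard target, one successful XOR-sample [8] per round gives loss at most $\log\delta$. The next two theorems show what fails below $B^*$.

**Theorem 3.2.** *(Linear loss below the threshold) Let $0<B<B^*(\Lambda)$. There is $\kappa>0$ such that, for all large $n$, some game with uniform target and mismatch of profile $\Lambda$ has $L(\pi)\ge\kappa n$ for every lottery on every window of cap $B$, wherever it is centered.*

**Theorem 3.3.** *(Hardness below the threshold) In the pairwise case, fix rationals $\Lambda>0$ and $0<B<B^*(\Lambda)$. Given a rational $f$ of profile $\Lambda$, let $\phi=-f$ and let $Q$ be uniform. Deciding whether some lottery on $[-B,B]^n$ has zero loss is #P-hard under polynomial-time Turing reductions.*

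The proof of Theorem 3.1 needs two lemmas. They use the tests of the window $[-B,B]^n$.

For a state $\omega$, let $T_\omega F$ be the number obtained from $F$ by substituting the pinned values and applying $T_i^{\sigma_i}$ at each tested $i$. Pinned values are substituted into the polynomial $f$ before exponentiating. Define

$$D(\omega)=T_\omega e^f,\qquad \langle G\rangle_\omega=\frac{T_\omega(Ge^f)}{D(\omega)},\qquad g_v(\omega)=\frac12\log\frac{D(\omega[v\to1])}{D(\omega[v\to-1])}.$$

**Lemma 3.4.** *Every state has $D(\omega)>0$ and $|\langle x^R\rangle_\omega|\le c^{|R|}$ for all $R\subseteq[n]$. For every $v$,*

$$g_v(\omega)=\sum_{S\ni v}J_S\cdot\frac12\int_{-1}^1\langle x^{S\setminus v}\rangle_{\omega[v\to t]}\,dt,\qquad |g_v(\omega)|\le\alpha.\tag{4}$$

*If $j\in R$ is tested and $\xi_j=\sigma_j\coth(B+\sigma_jg_j(\omega))$, then*

$$\langle x^R\rangle_\omega=\sum_{s=\pm1}\frac{s+\xi_j}{2}\,\langle x^{R\setminus j}\rangle_{\omega[j\to s]}.\tag{5}$$

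*Proof.* Suppose the first sentence of the lemma holds for all the states $\omega[v\to t]$. Then

$$\frac d{dt}\log D(\omega[v\to t])=\sum_{S\ni v}J_S\langle x^{S\setminus v}\rangle_{\omega[v\to t]} .$$

Integration gives the identity in (4), and hence $|g_v|\le\sum_{S\ni v}|J_S|c^{|S|-1}\le\alpha$.

It remains to prove the first sentence and (5). We use induction on the number of tested coordinates. The case of none is immediate.

Let $j$ be tested. By induction, (4) holds for $v=j$. For $s=\pm1$, write $D(\omega[j\to s])=Ce^{g_js}$ with $C>0$. Since $B+\sigma_jg_j\ge B-\alpha=y$, identity (2) gives

$$D(\omega)=C\sinh(B+\sigma_jg_j)>0,\qquad 1<|\xi_j|\le c .$$

Now apply (2) to the affine function $G$ with values $G(s)=s\langle x^{R\setminus j}\rangle_{\omega[j\to s]}$ at $s=\pm1$. It gives $\langle x^R\rangle_\omega=G(\xi_j)$, which is (5).

The absolute values of the two coefficients in (5) sum to $|\xi_j|\le c$. So $|\langle x^R\rangle_\omega|\le c^{|R|}$ by induction. If $R$ has no tested coordinate, then $|\langle x^R\rangle_\omega|\le1$. □

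**Lemma 3.5.** *Field$(\omega,v)$ returns a value in $[-1,1]$ with mean $g_v(\omega)/\alpha$. Counting itself, it makes at most $\min\{n,B/(B-B^*)\}$ calls to Field in expectation.*

*Proof.* We use induction on the number of tested coordinates other than $v$. This number decreases in each nested call, so the procedure terminates almost surely.

The random choices are well defined. The probabilities of the sets $S$ sum to at most one, and $\sum_{K\in\mathbb Z}e^{-2|K|y}=c$. By induction $|Y|\le1$, so

$$|\lambda_1|+|\lambda_{-1}|=\max\{1/c,|Y|\}\le1 .$$

Every factor of $X$ lies in $[-1,1]$.

The induction hypothesis and the Poisson generating function give

$$\mathbb E[Y\mid K]=\sigma_je^{-2|K|(\alpha+\sigma_jg_j)},\qquad \mathbb E[Y]=\frac{\sigma_j}{c}\sum_{K\in\mathbb Z}e^{-2|K|(B+\sigma_jg_j)}=\frac{\xi_j}c .$$

Thus $\mathbb E[\lambda_s]=(s+\xi_j)/(2c)$.

Suppose the loop is in state $\omega'$ with the set $R$ left to process. Count an early return as a factor of zero. By (5) and induction on $|R|$, the remaining factors have expected product $\langle x^R\rangle_{\omega'}/c^{|R|}$. Averaging over $S$ and $t$ and using (4) gives the mean $g_v/\alpha$.

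For the cost, we have $\sum_K2|K|e^{-2|K|y}=1/\sinh^2y$. So each $N$ has mean $\alpha/(c\sinh^2y)$. Whatever its arguments, a call therefore makes in expectation at most

$$\sum_{S\ni v}\frac{|J_S|c^{|S|-1}}{\alpha}\,(|S|-1)\,\frac{\alpha}{c\sinh^2y}\ \le\ \frac{A'(c)}{\sinh^2y}=:\mu$$

direct calls.

The number $1-\mu$ is exactly the derivative at $y$ of the function minimized in (1). That function is convex, its minimizer lies in $(0,y]$, and $y\le B$. Hence $1-\mu\ge(B-B^*)/B\ge0$. There are at most $n$ generations of calls, so their expected total is at most $\sum_{\ell<n}\mu^\ell$. This gives both bounds. □

*Proof of Theorem 3.1.* Let $\omega_v$ be the state after step $v$, and put $g=g_v(\omega_{v-1})$. By Lemma 3.5, the factors of $p$ lie in $[0,1]$ and have mean $p_0=(B-gx_v)/(2B)$. Given $x$ and the earlier signs,

$$\Pr(\sigma_v=-x_v)=\mathbb E[p_0^N]=\frac{e^{4Bp_0}-1}{e^{4B}-1}=\frac{e^{-B-gx_v}\sinh(B-gx_v)}{\sinh2B}.$$

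Consequently, for both values of $\sigma_v$,

$$\Pr(\sigma_v\mid x,\sigma_1,\dots,\sigma_{v-1})=\frac{e^{B\sigma_vx_v}\sinh(B+\sigma_vg)}{e^{gx_v}\sinh2B}=\frac{e^{B\sigma_vx_v}}{\sinh2B}\cdot\frac{D(\omega_v)}{D(\omega_{v-1})}.$$

The case $\sigma_v=x_v$ follows because the two values of the middle expression sum to one, by (3).

The product over $v$ telescopes, and $D(\omega_0)=e^{f(x)}$. Since $Q\propto e^{\phi+f}$, we obtain

$$\Pr(x,\sigma)\ \propto\ e^{\phi(x)+B\sigma\cdot x}\,D(\omega_n).$$

The last factor depends only on $\sigma$. So $x$ has conditional law $P_{B\sigma}$ given $\sigma$, and averaging over $\sigma$ gives $Q=P_\pi$.

Each step of Algorithm 1 makes $4B/(1-e^{-4B})\le1+4B$ direct calls in expectation. Each call costs $O(k)$ operations apart from its nested calls. Lemma 3.5 now gives the running time.

Finally, the map from the initial draw to the follower's action is a Markov kernel that fixes $Q$. An input law at least $Q/\delta$ therefore gives $P_\pi\ge Q/\delta$, and so $L(\pi)\le\log\delta$. □

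*Proof of Theorem 3.2.* Choose an integer $d$ so large that

$$\gamma:=\min_{y>0}\Big\{y+\tfrac d{d+1}A(\coth y)\Big\}-B>0 .$$

This is possible because the minimum is at least $\frac d{d+1}B^*$.

Build a rooted hypertree of height $\lceil B/\gamma\rceil+1$ as follows. For each $m$ with $\Lambda_m>0$, every internal vertex has $d$ *child edges* of size $m$. Each consists of that vertex and $m-1$ new children, and has coefficient $\beta_e=\Lambda_m/(d+1)$. Then $f=\sum_e\beta_ex^e$ has profile $\Lambda$. Let $f_v$ collect the edges in the subtree of $v$.

Suppose $e^f\in\mathcal C(W)$ for some window of cap $B$. We claim that each non-root vertex $v$ has numbers $u_v^+,u_v^->0$ with the following two properties.

1. For each sign $\sigma$, some choice of tests on the subtree of $v$ sends $e^{f_v}G$ to a fixed positive multiple of $G|_{x_v=\sigma\coth u_v^\sigma}$. This holds for every $G$ that does not depend on proper descendants of $v$.
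2. The averages $\bar u_v=(u_v^++u_v^-)/2$ satisfy
$$\bar u_v\le B-\sum_{e}\beta_e\prod_{j\in e\setminus v}\coth\bar u_j,\tag{6}$$
where $e$ ranges over the child edges of $v$.

We prove the claim from the leaves upwards. Take a child edge $e$ of $v$ and signs $s_j$ for $j\in e\setminus v$. Testing the subtrees of these children turns $e^{\beta_ex^e}$ into a positive multiple of

$$1+x_v\tanh\beta_e\prod_j s_j\coth u_j^{s_j}.$$

The function that remains of $e^f$ is nonzero. By Lemma 2.1(b) it lies in the cone, so it is strictly positive. The displayed factor is therefore proportional to $\exp(zx_v\prod_js_j)$, where

$$z=\operatorname{artanh}\Big(\tanh\beta_e\prod_j\coth u_j^{s_j}\Big)\ \ge\ \beta_e\prod_j\coth u_j^{s_j}.$$

The inequality uses $\tanh(C\beta)\le C\tanh\beta$ for $C\ge1$.

Let $z_e^\pm$ be the largest $z$ among sign patterns with $\prod_js_j=\pm1$. Averaging over all patterns and using the convexity of $\coth$ gives

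$$\frac{z_e^++z_e^-}2\ \ge\ \beta_e\prod_j\frac{\coth u_j^++\coth u_j^-}{2}\ \ge\ \beta_e\prod_j\coth\bar u_j .$$

Set $u_v^+=-a_v-\sum_ez_e^-$ and $u_v^-=b_v-\sum_ez_e^+$. Then (6) holds.

For the sign $\sigma$, use the patterns attaining $z_e^{-\sigma}$ and then apply $T_v^\sigma$. The parent edge of $v$ contributes $e^{\pm\beta x_v}$ for some $\beta>0$, and both signs occur as its other coordinates vary. Nonnegativity of the result forces $\sinh(u_v^\sigma-\beta)\ge0$, so $u_v^\sigma>0$. Property 1 now follows from (2), and the claim is proved.

Let $U_\ell$ be the largest $\bar u_v$ at height $\ell$. Then $U_0=B$, and (6) gives

$$U_{\ell+1}\le B-\tfrac d{d+1}A(\coth U_\ell)\le U_\ell-\gamma .$$

This contradicts positivity at height $\lceil B/\gamma\rceil$. Hence $e^f$ lies in no cone of cap $B$.

Take $\phi=-f$ and uniform $Q$ on this hypertree. By Lemma 2.1(c), the loss is a continuous function of the window's center and the corner probabilities. As a coordinate of the center grows in absolute value, the corresponding marginal of $P_\pi$ degenerates uniformly, and the loss tends to infinity. The infimum $\kappa_0$ of the loss is therefore attained. It is positive by Lemma 2.1(a).

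For large $n$, take as many disjoint copies as fit, and leave the other locations isolated. The copies are independent given $r$. So, conditioned on the actions in earlier copies, the action in the next copy is again induced by a lottery of cap $B$. By the chain rule for KL divergence, each copy contributes at least $\kappa_0$. □

*Proof of Theorem 3.3.* We first use trees to narrow windows, and then use narrow windows to count matchings.

*Narrowing a window.* Take the tree from the previous proof, with $\beta=\Lambda/(d+1)$, and replace every coefficient by $t\in[0,\beta]$. From the leaves upwards, define

$$u_v(t)=B-\sum_{j\text{ child of }v}z_j(t),\qquad z_j(t)=\operatorname{artanh}\big(\tanh t\,\coth u_j(t)\big).$$

Call $t$ *good* if $u_j(t)>t$ at every non-root vertex and the root value $u(t)$ is positive.

Suppose $t$ is good, and glue the root of this tree to a location $v$. For the existence of a zero-loss lottery, this is equivalent to narrowing the interval of $v$ to $[-u(t),u(t)]$.

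- For one direction, $e^{tx_jx_i}\propto\cosh(u_jx_j+z_jx_i)$ when $i$ is the parent of $j$. The tree's factor is thus a positive combination of exponentials. These use rewards of absolute value at most $B$ at non-root vertices, and at most $B-u(t)$ at the root.
- For the other direction, by (2), suitable tests on the non-root vertices turn the tree's factor into a positive multiple of $e^{\mp(B-u(t))x_v}$. Following them with $T_v^\pm$ gives the two tests of the narrowed interval. Lemma 2.1(b) then applies.

The value $t=0$ is good. The value $t=\beta$ is not, since the tree alone would otherwise admit zero loss. Let $t_1$ be the smallest value that is not good. For $t<t_1$, every $z_j$ is less than $B$, so $\tanh u_j>\tanh t\coth B$. The non-root conditions therefore still hold at $t_1$, and $u(t_1)=0$.

Thus $u$ is a fixed smooth elementary function that decreases from $B$ to $0$ on $[0,t_1]$. By bisection, any half-width in $(0,B)$ can be realized to polynomially many bits by a rational $t$, in polynomial time. The root has only $d$ edges, so at least $\beta$ of its allowance $\Lambda$ remains unused.

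*Counting matchings.* Let $\Gamma=(V,E)$ be a graph, and put $w=2^{-|E|-2}$. For an induced subgraph $H$ and signs $\sigma$, define

$$M_H(\sigma)=\sum_{I\text{ matching of }H}\ \prod_{ij\in I}(-w\sigma_i\sigma_j)\ \in\ [3/4,5/4].$$

Splitting on the partner of a vertex $v$ gives

$$M_H=M_{H-v}\,(1-q_{H,v}),\qquad q_{H,v}=w\sum_{j\sim v}\frac{\sigma_v\sigma_j}{1-q_{H-v,j}} .$$

By induction, $|q_{H,v}(\sigma)|\le q_{H,v}(\mathbf 1)\le1/2$. Write $q=q_{H,v}(\mathbf 1)$. It is zero if $v$ is isolated, and at least $w$ otherwise.

Given $s\in[w,1]$ and a small rational $\rho>0$, put the coefficient $-w\rho^2$ on each edge of $H$. Narrow the half-width $u_v$ to $s\rho$ and every other half-width $u_i$ to $\rho$, each with relative error at most $\rho$. For small $\rho$, the glued instance has profile $\Lambda$.

By (2), the test with signs $\sigma$ is a positive multiple of

$$\sum_{I\subseteq E(H)}\big(-\tanh(w\rho^2)\big)^{|I|}\prod_{i\text{ of odd degree in }I}\sigma_i\coth u_i .$$

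An edge set $I$ that is not a matching has at most $2|I|-2$ vertices of odd degree. Hence this sum equals

$$M_{H-v}(\sigma)\big(1-q_{H,v}(\sigma)/s\big)$$

up to an error of at most $\rho\,2^{O(|E|)}$.

Take $\rho=\eta2^{-C|E|}$ for a large constant $C$. By Lemma 2.1, zero loss is possible if $s\ge q+\eta$, and impossible if $s\le q-\eta$. Bisection with the decision oracle therefore finds $q$ to polynomially many bits.

Deleting vertices one at a time writes $M_\Gamma(\mathbf 1)$ as a product of factors $1-q$. It is an integer multiple of $w^{|V|}$, so we recover it exactly. Its coefficients as a polynomial in $-w$ are the numbers of matchings of each size. These are at most $1/(4w)$, so they can be read off from its value. In particular we can count perfect matchings, which is #P-hard [18]. □

## 4 COMPARISONS

We compare Lottery-Game analytically with fixed rewards, with a simpler lottery, and with the best cap for an individual game.

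**Comparison with Fixed Rewards.** An explicit list of reward vectors cannot replace the sampler, even on a very simple game.

**Proposition 4.1.** *Let $n$ be even, $\phi(x)=\Lambda\sum_{i\le n/2}x_{2i-1}x_{2i}$, and $Q$ uniform. Every lottery on $N$ points of $[-B,B]^n$ satisfies*

$$L(\pi)\ge\tfrac n2\log\cosh\Lambda-B\sqrt{2n\log N}.$$

*Proof.* The function $Z$ is even and convex, so $Z(r)\ge Z(0)=2^n(\cosh\Lambda)^{n/2}$. Hence

$$\log P_\pi(x)\le\phi(x)+\max_{r\in\operatorname{supp}\pi}r\cdot x-\log Z(0).$$

Under $Q$, the function $\phi$ has mean zero. Each $r\cdot x$ is centered and sub-Gaussian with variance proxy $nB^2$, so the expected maximum is at most $B\sqrt{2n\log N}$. □

For $\Lambda=1$, every fixed vector of per-location rewards, including any output of XOR-Game, loses more than $0.21n$. Lottery-Game loses nothing with cap $2.3$. At any constant cap, zero loss requires $e^{\Omega(n)}$ reward vectors.

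**Comparison with One Coin per Pair.** The identity $e^{Jx_ix_j}\propto\cosh(z(x_i\pm x_j))$, with $\tanh^2z=\tanh|J|$, gives an elementary zero-loss lottery. On a complete graph with $|J_{ij}|=\Lambda/(n-1)$, it uses a cap asymptotic to $\sqrt{\Lambda n}$. The cap $B^*$ is independent of $n$. It behaves as $2\sqrt\Lambda$ for small $\Lambda$, and as $\Lambda+\frac12\log\Lambda+O(1)$ for large $\Lambda$.

**Comparison with the Best Cap for a Given Game.** The threshold $B^*$ is a worst case over a profile. In the pairwise case it is also within a constant factor of optimal on every instance.

**Theorem 4.2.** *Let $f$ be pairwise, with $\Lambda=\max_v\sum_j|J_{vj}|>0$. If some window of cap $B$ admits a zero-loss lottery, then $B\ge B^*(\Lambda)/4$.*

*Proof.* Let $v$ attain the maximum, and flip coordinates so that every $J_{vj}\ge0$. Write $e^f=\int_We^{r\cdot x}\nu(dr)$ and $F_\pm=e^f|_{x_v=\pm1}$.

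Fix $\varepsilon>0$. Let $T$ be the product of the tests $T_j^+$ over $j\ne v$, with each $a_j$ lowered by $\varepsilon$. Put $s_j=r_j-a_j+\varepsilon\in(0,2B+\varepsilon]$. Then

$$TF_\pm=\int e^{\pm r_v}\prod_j\sinh s_j\;\nu(dr)>0,$$

so $TF_+\le e^{2b_v}\,TF_-$.

On the other hand, $F_+=F_-\prod_je^{2J_{vj}x_j}$, which gives

$$TF_+=\int e^{-r_v}\prod_j\sinh(s_j+2J_{vj})\;\nu(dr).$$

Since $\coth$ is convex and decreasing,

$$\log\frac{\sinh(s_j+2J_{vj})}{\sinh s_j}=\int_{s_j}^{s_j+2J_{vj}}\coth u\,du\ \ge\ 2J_{vj}\coth(2B+\varepsilon+\Lambda).$$

Comparing the two expressions for $TF_+$ and letting $\varepsilon\to0$ yields $b_v\ge\Lambda\coth(2B+\Lambda)$. Because $f$ is even, the same bound holds for $-a_v$. Hence $B\ge\Lambda\coth(2B+\Lambda)\ge\Lambda$. Taking $y=2B+\Lambda$ in (1) gives $B^*\le3B+\Lambda\le4B$. □

**Consequence for Noisy Random Fields.** Take $\phi=0$ and $h=0$. Then $P_{B\sigma}$ flips each coordinate of $\sigma$ independently with probability $1/(1+e^{2B})$. By Theorem 3.1, every distribution proportional to $e^f$ with profile $\Lambda$ has a Hajek–Berger decomposition with flip probability $1/(1+e^{2B^*})$, with no bound on the graph degree. By Theorem 3.2, no larger flip probability in $[0,1/2]$ works for the whole class. Algorithm 1 samples the hidden field exactly, given the observed one.

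## 5 CONCLUSION

We showed that lotteries over capped per-location rewards can reproduce bundle rewards exactly, and we determined the cap at which this becomes possible for a whole interaction profile. Down to and including that cap, the leader can play a zero-loss equilibrium efficiently from one sample of the target. Below it, linear loss can be unavoidable, and recognizing zero loss is #P-hard already for pairwise interactions.

The guarantee concerns behavior averaged over the lottery. It assumes that the mismatch is known, and we have not tested it on field data. Our hardness result concerns exact matching, so the complexity of approximating the optimal loss below the threshold remains open.
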